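# Propagating Distributions Up Game DAGs Without Randomness, Up to a Small Shift, in Time Almost Polynomial in the Unfolded Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Baum and Smith showed that it is #P-hard to propagate independent leaf distributions exactly up a game DAG, and proposed a deterministic heuristic with no guarantee of accuracy. We give a deterministic algorithm with a guarantee for every pattern of transpositions.

Let the DAG have $U$ lines of play. For fixed $\varepsilon>0$ and any $\delta\ge U^{-O(1)}$, the algorithm evaluates the DAG on $U^{O(\log\log U)}$ configurations. Up to an additive $\delta$, the cumulative distribution function (CDF) it returns at each node lies between the two exact CDFs obtained by shifting the leaf CDFs by $\pm\varepsilon$. If the leaves take values in $[0,1]$ and have quantile functions with a fixed Lipschitz constant, this gives the mean of every node to any fixed additive accuracy.

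The underlying theorem is that almost $O(\log U)$-wise independent distributions fool monotone formulas of size $U$, up to a constant shift of the input probabilities. The seed length is $O(\log U\log\log U)$, which is optimal apart from the last factor. We also prove two conditional limits on faster algorithms.

## 1 Introduction

A game program can describe its uncertainty by attaching a probability distribution to each leaf of its search [Baum and Smith 1997]. On a tree with independent leaves, the induced distributions at all other nodes are easy to compute. Transpositions turn the tree into a DAG and make sibling positions dependent. [Baum and Smith 1998] gave an exponential time algorithm for this case and proved the problem #P-hard, even at depth 2. They suggested treating nearby dependencies exactly and ignoring the rest, and left the accuracy of this heuristic to experiment.

Monte Carlo gives additive approximations. The question studied here is whether the min-max rule allows a *deterministic* method with proved accuracy, whatever the transpositions.

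For a fixed threshold, the event that a node reaches the threshold is a monotone Boolean formula in the corresponding events at the leaves. Its size is the number of lines of play. For formulas of size $U$ and unrestricted depth, the best published deterministic bound we know for additive approximation is $\exp(U^{1/3+o(1)})$ [Impagliazzo et al 2012]. Time $U^{\tilde O(\log\log U)}$ is known at depth 2 and constant error [Gopalan et al 2013]. Monotonicity alone is not expected to help, since derandomizing monotone computation derandomizes general computation [Karakostas et al 2012].

Leaf probabilities, however, come from a trained evaluation function and are known only to limited precision. We therefore allow the answer to be correct for slightly shifted leaf probabilities. With any constant shift we obtain time $U^{O(\log\log U)}$ times the size of the DAG, at every depth and with inverse polynomial additive error. For leaves that are uniform on subintervals of $[0,1]$, for example, the shift costs only a small error in value, and the result is an ordinary additive approximation scheme. The bound is useful when $U$ is polynomial in the size of the DAG. In the chess example of [Baum and Smith 1998], $U$ is about 100 times the number of leaves.

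The proof lets Max play from a pseudorandom configuration and Min from a truly random, slightly shifted one, as in the game of [Karchmer and Wigderson 1990]. We weigh the outcomes with a signed kernel that almost vanishes wherever the play can end. This is in the spirit of matrix lower bounds for formulas [Razborov 1990], [Laplante et al 2006], [Pitassi and Robere 2017]. The kernel is the standard monotone coupling of two product measures (see [Lifshitz 2020]), truncated to low degree as in [Barak et al 2019].

With an arbitrary strategy for Min, this argument would need nearly exact bounded independence, and a seed of length about $\log^2U$. The main step is to give Min a smooth randomized strategy whose derivatives of all orders have small sums. We use the familiar soft maximum for this (see e.g. [Chatterjee 2005]). The polynomials in the proof then have small coefficient sums, and such polynomials are fooled by very small sample spaces [Naor and Naor 1993].

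§2 fixes the model. §3 proves the results. §4 compares them with other work and says what they leave open.

## 2 The Model

A game DAG has a root from which every node can be reached, and $n$ leaves with independent random values. We measure all values from the point of view of the player at the root. Negamax then becomes min-max: each internal node takes the maximum or the minimum of its successors.

A *line of play* is a path from the root to a leaf. We write $U$ for the number of lines, so that $U$ is the number of leaves of the unfolded tree and $n\le U$.

The falling CDF of a node $v$ is $c_v(x)=\mathrm{Prob}(\mathrm{value}(v)\ge x)$. Unfold the DAG below $v$, and read max as OR and min as AND. This gives a monotone formula $f_v$ of size at most $U$, where *size* counts occurrences of variables. The value of $v$ is at least $x$ exactly when $f_v$ is true on the bits "leaf $i$ has value at least $x$."

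For a Boolean function $f$ and $p\in[0,1]^n$, let $\mu_p(f)$ be the probability that $f=1$ on independent bits with means $p_i$. Then

$$c_v(x)=\mu_p(f_v),\qquad p_i=c_i(x). \tag{1}$$

This is the multilinear function of [Baum and Smith 1998]. It is nondecreasing in each $p_i$.

**Shifts.** We write $p+t$ for the vector obtained by adding $t$ to every coordinate and clipping to $[0,1]$. We write $c_v^{\,t}(x)$ for the value of (1) when this is done only to the coordinates with $0<c_i(x)<1$. Thus $c_v^{+\varepsilon}$ is the exact CDF of $v$ after each leaf has moved mass $\varepsilon$ from the bottom of its distribution to the top of its support. Similarly $c_v^{-\varepsilon}$ moves mass from the top to the bottom.

**Quantiles.** Each leaf is given by its nondecreasing quantile function $Q_i$ on $(0,1)$, so that $Q_i$ of a uniform number has the distribution of the leaf. Point masses are allowed. We charge unit cost for evaluating $Q_i$ and for comparing values.

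**Almost independence.** A random $\tilde X\in\{0,1\}^n$ is *$(k,\gamma)$-independent with means $p$* if every set of at most $k$ coordinates has a joint distribution within $\ell_1$ distance $\gamma$ of that of independent bits with means $p_i$.

We use two published facts.

**Fact A** [Wegener 1983]. A monotone formula of size $U$ is equivalent to one with AND and OR gates of fan-in 2 and depth $O(\log 2U)$.

**Fact B** [Naor and Naor 1993], [Alon et al 1992]. There is a list of $(2^k\gamma^{-1}\log 2N)^{O(1)}$ strings of $N$ bits on which the uniform distribution is $(k,\gamma)$-independent with means $1/2$. It can be built in time polynomial in its length and $N$.

Throughout, $0<\varepsilon,\delta\le 1/2$ and $L=\log_2(2U/\delta)$. Implied constants are absolute unless we say that a parameter is fixed. We write $[\,\cdot\,]$ for the indicator of an event.

## 3 Results on DAGs

Our target is Theorem 3, which concerns a single formula and from which the algorithm follows quickly. We need two lemmas, one about the kernel and one about Min's strategy.

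Fix $p\in[0,1]^n$ and put $q=p+\varepsilon$, so that $q_i\ge\varepsilon$. Let $X$ have independent bits with means $p$, and let $u$ be uniform on $[0,1)^n$. Define

$$\phi_i(x)=x_i-p_i,\qquad \psi_i(u)=\frac{[u_i<q_i]-q_i}{(1-p_i)\,q_i},\qquad h_i(u)=\frac{[u_i<q_i]}{q_i},$$

with $\psi_i=0$ when $q_i=1$. In all cases $\mathbf E\psi_i=0$, $\mathbf Eh_i=1$, and

$$1+(1-p_i)\psi_i=h_i. \tag{2}$$

For $S\subseteq\{1,\dots,n\}$, let $\phi_S$ and $\psi_S$ be the products over $i\in S$. Let $\partial_S$ be the mixed derivative taken once in each $u_i$ with $i\in S$. For a bounded function $g(u)$ and an integer $D\ge1$, put

$$\hat g(S)=\mathbf E[g\psi_S],\qquad (\mathcal Mg)(x)=\sum_{|S|\le D}\hat g(S)\,\phi_S(x).$$

The map $\mathcal M$ is linear, and $\mathcal M1=1$.

**Lemma 1.**

(a) *If every set in a family $\mathcal S$ has size at least $j$, then*

$$\mathbf E\Big(\sum_{S\in\mathcal S}\hat g(S)\phi_S(X)\Big)^2\le(1-\varepsilon)^{2j}\,\mathbf Eg^2 .$$

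(b) *If $g$ is smooth on $[0,1]^n$, then $|\hat g(S)|\le\mathbf E|\partial_Sg|$. For $i\notin S$ we also have $|\widehat{h_ig}(S)|\le\mathbf E\big[h_i\,|\partial_Sg|\big]$.*

(c) *At every $x$ with $x_i=1$, the polynomial $\mathcal Mg$ agrees with*

$$R_{i,g}=\sum_{|S|<D,\ i\notin S}\widehat{h_ig}(S)\,\phi_S+\sum_{|S|=D,\ i\notin S}\hat g(S)\,\phi_S. \tag{3}$$

*Proof.* (a) The $\phi_S(X)$ are pairwise orthogonal, and so are the $\psi_S$. When $q_i<1$ we have

$$\mathbf E\phi_i^2\cdot\mathbf E\psi_i^2=\frac{p_i}{q_i}\cdot\frac{1-q_i}{1-p_i}=\Big(1-\frac{\varepsilon}{q_i}\Big)\Big(1-\frac{\varepsilon}{1-p_i}\Big)\le(1-\varepsilon)^2 .$$

Discard the sets with $\psi_S=0$, whose coefficients vanish. The left side of (a) is then at most $(1-\varepsilon)^{2j}\sum_S\hat g(S)^2/\mathbf E\psi_S^2$. Bessel's inequality finishes the proof.

(b) The integral of $\psi_j$ from $0$ to $t$ vanishes at $t=0$ and $t=1$. It lies between $0$ and $1$: it is zero if $q_j=1$, and otherwise its maximum is $(1-q_j)/(1-p_j)$. Integrate by parts once in each variable of $S$. The factor $h_i$ does not depend on these variables.

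(c) Pair each $S$ having $|S|<D$ and $i\notin S$ with $S\cup\{i\}$. Since $\phi_i(x)=1-p_i$, equation (2) shows that the pair contributes $\mathbf E[g\,h_i\psi_S]\,\phi_S(x)$. The sets left unpaired are those in the second sum of (3). QED.

So if $g$ is tiny wherever $u_i<q_i$, both parts of $R_{i,g}$ have small mean square under independent inputs. The next lemma splits the event that Min wins into smooth pieces of this kind.

**Lemma 2.** *Let $f$ be a monotone formula with fan-in 2 and depth at most $d$, where $d\ge2$. Let $0<\tau<1$, and set*

$$\Lambda=\frac1{\tau\varepsilon},\qquad \beta=\frac1\varepsilon\ln\frac{2^d\Lambda}{\tau},\qquad K=3\beta d .$$

*There are smooth functions from $[0,1]^n$ to $[0,1]$, namely $w$ and one function $g_\pi$ for each root-to-leaf path $\pi$, with the following properties. Here $i(\pi)$ is the index of the variable at the end of $\pi$.*

(a) $\mathbf E(1-w)\le\mu_{p+2\varepsilon}(f)+\tau$.

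(b) *If $i=i(\pi)$ and $u_i<q_i$, then $g_\pi(u)\le1/\Lambda$.*

(c) *If $f(x)=1$, there is a set $\Pi(x)$ of paths such that $x_{i(\pi)}=1$ for every $\pi\in\Pi(x)$, and $\sum_{\pi\in\Pi(x)}g_\pi=w$ identically in $u$.*

(d) *For every $u$ and $D$,*

$$\sum_{|S|\le D}|\partial_Sw(u)|\le2K^D,\qquad\sum_{|S|\le D}|\partial_Sg_\pi(u)|\le15K^D .$$

*Proof.* Give each node $v$ of the formula a positive function $Z_v(u)$. A leaf labeled $x_i$ gets $e^{\beta(q_i-u_i)}$. If $v$ has successors $a$ and $b$, put

$$Z_v=Z_a+Z_b\ \text{ at an OR},\qquad \frac1{Z_v}=\frac1{Z_a}+\frac1{Z_b}\ \text{ at an AND}.$$

Let $Z$ be the function at the root. At an AND node $v$, Min moves to $a$ with probability $Z_v/Z_a$ and to $b$ with probability $Z_v/Z_b$. Let $b_\pi$ be the product of Min's probabilities along $\pi$. Define

$$w=\frac1{1+\Lambda Z},\qquad g_\pi=w\,b_\pi .$$

(a) Let $G(u)$ be the min-max value of the formula when the leaves have values $q_i-u_i$. By induction on depth, $Z\le2^de^{\beta G}$. If $G\le-\varepsilon$, then $1-w\le\Lambda Z\le\tau$. The event $G>-\varepsilon$ says that $f$ is true on the bits $[u_i<q_i+\varepsilon]$. Its probability is $\mu_{p+2\varepsilon}(f)$.

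(b) On an edge from an OR node $v$ to a successor $a$ we have $Z_v/Z_a\ge1$. Hence $b_\pi$ is at most the product of $Z_v/Z_a$ over *all* edges of $\pi$. That product telescopes to $Z/Z_{\rm leaf}$. So $g_\pi\le1/(\Lambda Z_{\rm leaf})$, and $Z_{\rm leaf}\ge1$ when $u_i<q_i$.

(c) Take a winning strategy for Max on $x$. That is, starting at the root, keep one true successor of each OR node and both successors of each AND node. Let $\Pi(x)$ consist of the paths that are kept. They all end at true leaves. Min's two probabilities add to 1 at each AND node, so $\sum_{\pi\in\Pi(x)}b_\pi=1$.

(d) Fix the point $u$. For a function $g$ analytic near $u$, define

$$\|g\|=\sum_{\alpha}\frac{|\partial^\alpha g(u)|}{\alpha!}\,K^{-|\alpha|},$$

where the sum is over all multi-indices. This is a weighted $\ell_1$ norm of the Taylor series, so $\|gg'\|\le\|g\|\,\|g'\|$. By the geometric series,

$$\|g-1\|\le s<1\quad\Longrightarrow\quad\|1/g-1\|\le\frac s{1-s}. \tag{4}$$

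Write $z_v=Z_v/Z_v(u)$, and let $s_v=\max(\|z_v-1\|,\|1/z_v-1\|)$. We claim that

$$s_v\le\frac1{2d-j}\quad\text{if $v$ has height at most $j$, where }0\le j\le d. \tag{5}$$

At a leaf, $s_v=e^{\beta/K}-1=e^{1/(3d)}-1\le1/(2d)$.

At an OR node, $z_v$ is a convex combination of $z_a$ and $z_b$ with constant coefficients. At an AND node, $1/z_v$ is such a combination of $1/z_a$ and $1/z_b$. In either case (4) gives $s_v\le s/(1-s)$, where $s=\max(s_a,s_b)$. If $s\le1/(2d-j+1)$, this is at most $1/(2d-j)$. That proves (5). The argument makes no assumption about which variables the two successors share.

In particular every $s_v\le1/d$. The function $b_\pi/b_\pi(u)$ is a product of at most $2d$ factors of the form $z_v$ or $1/z_a$. Since $b_\pi(u)\le1$, we get $\|b_\pi\|\le(1+1/d)^{2d}\le e^2$.

Next, $w(u)/w=1+\theta(z_{\rm root}-1)$ for a constant $\theta\in[0,1]$. So (4) gives $\|w\|\le1/(1-1/d)\le2$, and therefore $\|g_\pi\|\le2e^2<15$.

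Finally, since $K\ge1$, every such $g$ satisfies $\sum_{|S|\le D}|\partial_Sg(u)|\le K^D\|g\|$. QED.

Now we can prove

**Theorem 3.** *There are $k=O(L/\varepsilon)$ and $\gamma=(\varepsilon/L)^{O(L/\varepsilon)}$, depending only on $U,\varepsilon,\delta$, with the following property. If $f$ is a monotone formula of size at most $U$, and $\tilde X$ is $(k,\gamma)$-independent with means $p$, then*

$$\mu_{p-\varepsilon}(f)-\delta\ \le\ \mathbf Ef(\tilde X)\ \le\ \mu_{p+\varepsilon}(f)+\delta .$$

**Example.** The shift cannot be omitted. For odd $n$, the majority function has a monotone formula of polynomial size [Valiant 1984]. A uniformly random string of even weight is exactly $(n-1)$-wise independent. Yet it changes the probability of majority by $2^{-n}\binom{n-1}{(n-1)/2}$, which has order $n^{-1/2}$. With $\delta=1/n$, a version of the theorem without the shift would therefore need $k=n$. With a constant shift, $k=O(\log n)$ is enough.

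*Proof.* We prove the upper bound with shift $2\varepsilon$. Halving $\varepsilon$ then gives the stated form. The lower bound follows by applying the upper bound to the dual formula $1-f(1-x)$ and the distribution $1-\tilde X$.

By Fact A we may assume that $f$ has fan-in 2 and depth at most $d$, where $2\le d=O(L)$. It then has at most $2^d$ paths. Apply Lemma 2 with $\tau=\delta\,2^{-d-3}$, and put

$$D=\lceil\varepsilon^{-1}\ln(1/\tau)\rceil,\qquad k=2D,\qquad\gamma=\frac{\tau^2}{900K^{2D}} .$$

We have $\ln(1/\tau)=O(L)$ and $K\le(L/\varepsilon)^{O(1)}$, so $k$ and $\gamma$ have the stated sizes.

Let $P=\mathcal Mw$. For each path $\pi$, let $R_\pi$ be the polynomial (3) with $i=i(\pi)$ and $g=g_\pi$. If $f(x)=1$, then Lemma 2(c) and Lemma 1(c) give

$$P(x)=\sum_{\pi\in\Pi(x)}(\mathcal Mg_\pi)(x)=\sum_{\pi\in\Pi(x)}R_\pi(x).$$

Since $1\le(1-P)^2+2|P|$, it follows that for *every* $x$,

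$$f(x)\le(1-P(x))^2+2\sum_{\pi}|R_\pi(x)|, \tag{6}$$

where the sum now runs over all paths.

We first bound the terms of (6) under the independent input $X$. We have $1-P=\mathcal M(1-w)$. So Lemma 1(a) with $j=0$, and Lemma 2(a), give

$$\mathbf E(1-P(X))^2\le\mathbf E(1-w)^2\le\mu_{p+2\varepsilon}(f)+\tau .$$

The two sums in (3) are orthogonal. With $i=i(\pi)$, Lemma 1(a) and Lemma 2(b) give

$$\mathbf ER_\pi(X)^2\le\mathbf E(h_ig_\pi)^2+(1-\varepsilon)^{2D}\le\frac1{\Lambda^2q_i}+\tau^2\le2\tau^2 .$$

Next we pass to $\tilde X$. Let $R=\sum_{|S|\le D}r_S\phi_S$ be any polynomial. Each product $\phi_S\phi_T$ occurring in $R^2$ depends on at most $k$ coordinates and is bounded by 1 in absolute value. Hence

$$\big|\mathbf ER(\tilde X)^2-\mathbf ER(X)^2\big|\le\gamma\Big(\sum_S|r_S|\Big)^2 .$$

By Lemma 1(b), Lemma 2(d) and $\mathbf Eh_i=1$, the sum of the absolute coefficients is at most $3K^D$ for $1-P$. It is at most $30K^D$ for each $R_\pi$. So each of these second moments changes by at most $\tau^2$. In particular $\mathbf E|R_\pi(\tilde X)|\le\sqrt3\,\tau$.

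Taking expectations in (6),

$$\mathbf Ef(\tilde X)\le\mu_{p+2\varepsilon}(f)+2\tau+2^{d+1}\sqrt3\,\tau\le\mu_{p+2\varepsilon}(f)+\delta .$$

QED.

The functions $w$ and $g_\pi$ appear only in the proof. The algorithm does not compute them, and it does not unfold or balance the DAG.

**Theorem 4.** *Given $n\le U$, $\varepsilon$ and $\delta$, one can construct deterministically a list of*

$$(U/\delta)^{O(\varepsilon^{-1}\log(L/\varepsilon))}$$

*points $t\in(0,1)^n$, in time polynomial in this bound, with the following property. Take any game DAG with $n$ independent leaves and at most $U$ lines of play. For each point on the list, give leaf $i$ the value $Q_i(t_i)$ and run min-max. Let $\tilde c_v(x)$ be the fraction of points at which node $v$ gets a value at least $x$. Then for all $v$ and $x$,*

$$c_v^{-\varepsilon}(x)-\delta\ \le\ \tilde c_v(x)\ \le\ c_v^{+\varepsilon}(x)+\delta . \tag{7}$$

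*For fixed $\varepsilon$ and $\delta\ge U^{-O(1)}$, the total time is $U^{O(\log\log U)}$ times the number of arcs of the DAG.*

*Proof.* Take $k$ and $\gamma$ from Theorem 3 for the shift $\varepsilon/2$, and let $j=\lceil\log_2(2/\varepsilon)\rceil$. By Fact B, build a $(jk,\gamma)$-independent list of strings of $jn$ bits. Its length is at most $(L/\varepsilon)^{O(L/\varepsilon)}$, which is the stated bound. Read the $i$th block of $j$ bits as an integer $a_i$, and put $t_i=(a_i+\frac12)2^{-j}$.

Fix $v$ and $x$, and let $\tilde X_i=[Q_i(t_i)\ge x]$ for a random point on the list. The set on which $Q_i\ge x$ is an upper subinterval of $(0,1)$ of length $c_i(x)$. So $\tilde X$ is $(k,\gamma)$-independent with means $p'$, where $|p_i'-c_i(x)|\le2^{-j}\le\varepsilon/2$.

If $c_i(x)$ is 0 or 1, then $\tilde X_i$ always equals it. Substitute these constants into $f_v$. If the formula becomes constant, (7) is trivial. Otherwise apply Theorem 3 to the remaining formula. Monotonicity of $\mu_p$ in $p$ then gives (7). QED.

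Since $c_v^{\,t}(x)$ is continuous in $t$, each output $\tilde c_v(x)$ is within $\delta$ of the exact answer for some shift of size at most $\varepsilon$. That shift may depend on $v$ and $x$. When the leaf distributions have no large gaps, we also get a bound on the error in value.

**Corollary 5.** *Suppose that $|Q_i(t)-Q_i(t')|\le\omega$ for all leaves $i$ whenever $|t-t'|\le\varepsilon$. Then the output of Theorem 4 satisfies*

$$c_v(x+\omega)-\delta\le\tilde c_v(x)\le c_v(x-\omega)+\delta .$$

*If, in addition, all leaf values lie in $[0,1]$, then the average value of each node over the list is within $\omega+\delta$ of its true mean.*

*Proof.* Let $t_0=1-c_i(x)$. Suppose $c_i(x)>0$. Every $t\in(0,1)$ with $t>t_0-\varepsilon$ is within $\varepsilon$ of a point at which $Q_i\ge x$. Hence $c_i(x-\omega)\ge\min(c_i(x)+\varepsilon,1)$.

Symmetrically, if $c_i(x)<1$, then $c_i(x+\omega)\le\max(c_i(x)-\varepsilon,0)$.

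Coordinates equal to 0 or 1 are not shifted. So (1) and monotonicity give $c_v^{+\varepsilon}(x)\le c_v(x-\omega)$ and $c_v^{-\varepsilon}(x)\ge c_v(x+\omega)$. Combine these with (7). For the means, integrate over $x\in[0,1]$. QED.

For leaves uniform on subintervals of $[0,1]$ we may take $\omega=\varepsilon$. The corollary also covers exactly known leaves, and staircase distributions with closely spaced spikes.

The list cannot be made much shorter. Consider any list of $s$ points that works for leaves that are fair coins, with $\varepsilon=\delta=1/4$. Look at $m=2\lceil\log_{4/3}(8s)\rceil$ of the leaves, assuming there are that many. By duality we may suppose that at least half of the points set at least $m/2$ of these coins to 1.

For each such point form the AND of $m/2$ of its ones, and take the OR of all these terms. The list gives this formula probability at least $1/2$. Its probability at bias $3/4$ is at most $s(3/4)^{m/2}\le1/8$. This violates (7) unless the size of the formula, which is at most $sm/2$, exceeds $U$. So $s=\Omega(U/\log U)$ once $n$ exceeds a suitable multiple of $\log U$. The seed length $\log_2s$ in Theorem 4 is thus optimal up to a factor $O(\log\log U)$.

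An algorithm that inspects the DAG might do better. The next theorem shows that a polynomial running time, with an exponent independent of $\varepsilon$, would also derandomize formulas with negations. In the last two theorems every leaf is a fair coin with values 0 and 1, and the DAG has $O(U)$ arcs. Any monotone formula can be written as such a game, with forced moves inserted to make the players alternate.

**Theorem 6.** *Suppose that for each fixed $\varepsilon$, a deterministic algorithm finds a number satisfying (7) at the root, with $x=1$ and $\delta=1/4$, in time $O(U^{a(\varepsilon)})$. Suppose also that $a(\varepsilon)=o(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

*Then for every $\alpha>0$ there is a deterministic algorithm that, given a formula $C$ over AND, OR and NOT in $r$ variables, distinguishes "$C$ is unsatisfiable" from "$C$ accepts at least half of its inputs" in time $2^{\alpha r}|C|^{O_\alpha(1)}$.*

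*Proof.* Fix an integer $m\ge2$ and put $\varepsilon=1/(80m^2)$. Pad $r$ to a large multiple of $m^2$. Split the variables into $m$ blocks of $\ell=r/m$ bits, and let $t=\ell/m$.

For each block and each of its $2^\ell$ assignments, create a *switch*, which is the AND of $\ell+t$ fresh coins. Let $\lambda$ be the expected number of switches that are on in one block. When the coins have any common bias between $\frac12-\varepsilon$ and $\frac12+\varepsilon$, we have

$$2^{-t-t/(10m)}\le\lambda\le2^{-t+t/(10m)},$$

because $(1\pm2\varepsilon)^{\ell+t}$ lies between $2^{-8\varepsilon\ell}$ and $2^{8\varepsilon\ell}$.

Push the negations of $C$ to its variables. Replace each literal by the OR of those switches in its block whose assignments make it true. AND the result with the condition that every block has some switch on. Call this monotone formula $H$. If exactly one switch is on in each block, $H$ evaluates $C$ at the corresponding assignment.

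If $C$ is unsatisfiable, $H$ can be true only when every block has a switch on and some block has two. This has probability at most $m\lambda^{m+1}\le m\,2^{-\ell-0.8t}$.

If $C$ accepts half of its inputs, note that a block has exactly one switch on with probability at least $\lambda(1-\lambda)\ge\lambda/2$. Given this, the switch is uniformly distributed. So $H$ is true with probability at least $\frac12(\lambda/2)^m\ge2^{-m-1}2^{-\ell-0.1t}$.

Take the OR of $\lceil2^{\ell+t/2}\rceil$ copies of $H$ on disjoint coins. As $r\to\infty$, its probability tends to 0 in the first case and to 1 in the second, throughout the range of biases. So a number satisfying (7) separates the cases.

For large $r$ the formula has size at most $2^{3r/m}|C|$. Since $a(\varepsilon)/m\to0$ as $m\to\infty$, a large enough $m$ gives the claimed time. QED.

We know of no such algorithm for general formulas. Far smaller savings over exhaustive search would already imply superpolynomial formula lower bounds [Williams 2013], [Ben-Sasson and Viola 2014].

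Baum and Smith also wanted the utilities of individual leaves, which may be of order $1/n$. They noted that naive Monte Carlo needs quadratic time for this. They suggested sampling directly from the region in which a given leaf is relevant, but found no efficient way to do it. The shift in Theorem 4 is too coarse for this purpose. In the worst case, no method is likely to be fast.

Define the *influence* of a leaf as the probability that flipping it changes the value of the root. The randomized strong exponential time hypothesis (SETH), following [Impagliazzo and Paturi 2001], says that for every $\eta>0$ there is a clause width for which satisfiability in $r$ variables has no randomized $O(2^{(1-\eta)r})$ time algorithm.

**Theorem 7.** *Assume randomized SETH. For no $\alpha>0$ can a randomized algorithm distinguish, in time $O(U^{2-\alpha})$, whether a given leaf has influence $0$ or at least $1/U$.*

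*Proof.* We combine the usual splitting of a satisfiability instance into two halves with the slice idea of [Berkowitz 1982]. Let $\Phi(a,b)$ be a CNF of fixed width, where $a$ and $b$ have $r$ bits each. Fix $\eta>0$.

For a large even constant $h$, the $h$-bit strings of weight $h/2$ can be mapped onto all strings of $h-\lceil\log_2(h+1)\rceil$ bits. So for large $r$ we can encode $a$ in at most $(1+\eta)r$ coins, in blocks of $h$. On strings of weight $h/2$, each literal of $a$ is computed by a monotone formula of constant size. This formula is the OR, over the codewords making the literal true, of the AND of their ones.

Let $g$ be the OR of $\Phi(\cdot,b)$ over all $b$, with these formulas substituted and constants simplified away. If $g$ simplifies to a constant, we know the answer. Let $E_0$ say that all blocks have weight at least $h/2$. Let $E_1$ say that some block has larger weight. With a new coin $z$, take the root to be

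$$E_1\vee(E_0\wedge g\wedge z).$$

Flipping $z$ changes the root exactly when every block has weight $h/2$ and the encoded $a$ extends to a satisfying assignment. So the influence of $z$ is 0 if $\Phi$ is unsatisfiable, and is at least $2^{-(1+\eta)r}$ otherwise.

The formula has size $2^rr^{O(1)}$. By repeating $z$ inside an OR, pad it to $U=\lceil2^{(1+\eta)r}\rceil$ lines. An $O(U^{2-\alpha})$ algorithm would now decide $\Phi$, which has $2r$ variables, in time $O(2^{(2-\alpha)(1+\eta)r})$. For $\eta$ small in terms of $\alpha$, this contradicts the hypothesis. QED.

Plain Monte Carlo solves this problem with $O(U)$ samples, each costing $O(U)$. Under the hypothesis, its exponent is therefore the right one.

## 4 Discussion

Bounded independence is known to fool circuits of constant depth with no shift [Braverman 2010]. For DNF formulas, small-bias spaces give seed length about $\log^2U$ at inverse polynomial error [De et al 2010]. Theorem 3 removes the restriction on depth and has a nearly logarithmic seed. It pays for this with monotonicity and the shift.

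Sunflower arguments also compare distributions of bounded independence with product measures, and they apply to general monotone circuits [Harnik and Raz 2000]. For recent work in that line, see [Sheshadri 2026]. The classical arguments need one density to exceed the other by a growing factor, whereas here the densities may be $0.50$ and $0.51$. The closest analogue of Corollary 5 that we know is the deterministic approximation scheme of [Meka 2015] for the expected maximum of a Gaussian process. That scheme allows correlated leaves but concerns a single max node.

Our results have three limitations. First, the running time depends on the number of lines of play. This is polynomial in the size of the DAG for bounded branching and logarithmic depth, but it can be exponential for very deep DAGs. Second, the shift moves a fixed amount of probability. For leaves with long thin tails or large gaps, (7) still holds but its two sides may be far apart. Third, the method is much slower than random sampling, and we do not propose it for tournament play. It shows that accurate propagation, in the sense of (7), needs neither randomness nor any restriction on the pattern of loops.

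We have not reached polynomial time. For fixed $\varepsilon$, the factor $\log\log U$ in the exponent comes from one place. It is the logarithm of the number $K=(L/\varepsilon)^{O(1)}$ in Lemma 2, which measures how sharply Min's strategy responds to the leaves. Whether time $U^{a(\varepsilon)}$ is possible for some function $a$ remains open. By Theorem 6, achieving $a(\varepsilon)=o(\varepsilon^{-1/2})$ would have consequences well beyond games.
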